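\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Worst-Case Square-Root Law for Re-Encoding in\\ Dual-Encoder Training with Per-Target Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative mining relies on cached target embeddings that go stale during training. We determine, up to logarithmic factors, how the worst-case number of encoder calls depends on the size of the cache. Consider $N$ targets, inverse temperature $\beta\gtrsim\log N$, and $d$-dimensional unit-norm encoders ($d\ge3$) that are $L$-Lipschitz and $H$-smooth in a high-dimensional parameter, where $L^2\le H\le\beta L^2$. No convexity is assumed, and a call returns an embedding and its Jacobian. With $k\gtrsim d\log N$ cached bits per target, finding an $\epsilon$-stationary point of the exact softmax loss, without exceeding a bound $\Delta\in[2,\log N]$ on the initial loss, takes
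\[
\widetilde\Theta\Big(\frac{N\Delta}{\epsilon}\Big(\beta L\sqrt{d/k}+\sqrt{\beta H}\Big)\Big)
\]
calls, provided that $\epsilon$ is small and $N$ exceeds a fixed power of $\beta L/\epsilon$. The lower bound covers randomized learners that compute each cache entry from its own target and issue at most a small multiple of $\sqrt N$ operations. They may either refresh on any schedule and search the cache by score, or refresh the whole corpus at once and search it in any way. The second term binds every algorithm. In this regime, no correction of cached embeddings saves more than logarithmic factors over plain re-encoding, while cached Jacobian sketches save exactly the square root of the extra memory until curvature takes over.
\end{abstract}

\section{INTRODUCTION}

A dual encoder scores a query against a target by the inner product of two learned embeddings. The gradient of its softmax loss is an expectation over the entire corpus, so training systems keep the target embeddings in a cache and mine negatives from it \citep{xiong2021,lindgren2021}. Keeping the cache useful raises two questions.

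\medskip\noindent\textbf{How much re-encoding is needed?} Every parameter update moves every embedding. Lipschitz bounds on this drift say how often it suffices to re-encode \citep{lindgren2021,monath2023}. They do not say whether a different optimizer, or a schedule that refreshes only promising targets, could get by with far less.

\medskip\noindent\textbf{Can prediction replace re-encoding?} \citet{monath2023} re-encode a few targets and update the rest by regression. \citet{monath2024} use a small corrector network instead. Both methods work well in experiments, and the first paper leaves open whether its approximation can be given a guarantee.

\medskip
We answer both questions in the worst case, for nonconvex unit-norm encoders that are Lipschitz and smooth, in the regime of a very large corpus, many parameters and small $\epsilon$.

\medskip\noindent\textbf{A lower bound for caches.} With $k\ge d$ bits per target, training takes $\widetilde\Omega(N\Delta\beta L\sqrt{d/k}/\epsilon)$ encoder calls (Theorem~\ref{thm:cache}). An entry may be any code of its own target and may be overwritten, so $k$ measures what is held at one time. The learner chooses its own trajectory. It is limited to $O(\sqrt N)$ operations, each of which may involve the entire corpus, and to one of the two access patterns in Definition~\ref{def:learner}. This is our main result.

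\medskip\noindent\textbf{A floor for all algorithms.} Even with unlimited memory and access, $\widetilde\Omega(N\Delta\sqrt{\beta H}/\epsilon)$ calls are necessary (Theorem~\ref{thm:floor}).

\medskip\noindent\textbf{A matching method.} Caching a random sketch of each target's Jacobian attains the sum of the two bounds within a factor $O(\log^2N)$ (Corollary~\ref{cor:law}). The method adapts a sampler of \citet{carmon2024}.

\section{BACKGROUND}\label{sec:background}

There are $N$ targets and a finite training set of pairs $(x,y^+)$. The encoders $f_\theta(x),g_\theta(y)\in\RR^d$ depend on a parameter $\theta\in\RR^p$. The logit of a pair is $s_\theta(x,y)=\beta\ip{f_\theta(x)}{g_\theta(y)}$, and
\[
P_\theta(y|x)=\frac{e^{s_\theta(x,y)}}{\sum_{y'}e^{s_\theta(x,y')}},\qquad
\loss(\theta)=\mathbb{E}_{(x,y^+)}\big[-\log P_\theta(y^+|x)\big].
\]

\begin{assum}[Unit Norm]\label{a:unit}
All embeddings have norm one.
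\end{assum}
\begin{assum}[Lipschitz Encoders]\label{a:lip}
The Jacobian in $\theta$ of every embedding has operator norm at most $L$.
\end{assum}
\begin{assum}[Smooth Encoders]\label{a:smooth}
Every embedding is twice continuously differentiable, and its second derivative along any unit direction has norm at most $H$.
\end{assum}

The first two assumptions are those of \citet{monath2023}, and they imply that paper's bound on logit gradients. A curve on the unit sphere with speed $L$ has acceleration at least $L^2$. We take $L^2\le H\le\beta L^2$ throughout. For larger $H$, our lower bounds at $H=\beta L^2$ still apply.

The learner is told that $\loss(0)\le\Delta$. A \emph{solution} is a point with
\[
\loss(\theta)\le\Delta\qquad\text{and}\qquad\norm{\nabla\loss(\theta)}\le\epsilon .
\]
A randomized learner \emph{succeeds} if, on every instance, it outputs a solution with probability at least $2/3$. An \emph{encoder call} at $(\theta,y)$ returns $g_\theta(y)$ and its Jacobian. The cost is the worst-case number of such calls. Calls to the query encoder are free.

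\begin{definition}[Cached Learner]\label{def:learner}
A cached learner has a controller with unlimited memory and computation, and a cache with one binary string $e_y$ per target. The strings start empty and have total length at most $kN$. The controller adaptively issues at most $Q$ operations.
\begin{enumerate}
\item \textbf{Encode.} It makes one encoder call and sees the answer.
\item \textbf{Refresh.} It announces a rule. From $y$ and $e_y$, the rule decides whether target $y$ is encoded once, and at which $\theta$. It then overwrites $e_y$ with a function of $y$, $e_y$ and the answer, if any. The controller sees nothing.
\item \textbf{Lookup.} It consults the cache.
\end{enumerate}
We consider two types of learner.
\begin{itemize}
\item A \emph{selective} learner may use any refresh rule. In a lookup it announces a score for every possible pair $(y,e)$, and receives the target maximizing the score of $(y,e_y)$, with its entry. Ties follow a fixed order.
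\item A \emph{periodic} learner encodes either all targets or none in each refresh. A lookup returns one bit, which may be any announced function of the whole cache.
\end{itemize}
\end{definition}

Selective lookups give top-scoring negatives and, with Gumbel noise in the scores, samples from any distribution weighted by the entries. This type includes rolling and prioritized refreshes. The periodic type includes any tree or graph built from the entries of the latest full refresh. Both types can apply a regression map or a corrector network to the entries at no cost. Some limit on $Q$ is needed, since otherwise the controller could hold every Jacobian itself.

All our bounds involve the rate
\begin{equation}\label{eq:nu}
\nu=\beta L\sqrt{d/k}+\sqrt{\beta H}.
\end{equation}
Up to logarithmic factors, $1/\nu$ is how far the parameters can travel between refreshes. Proofs are in the Supplement.

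\section{HOW OFTEN TARGETS MUST BE RE-ENCODED}\label{sec:lower}

\subsection{The Lower Bounds}\label{sec:statements}

Let $C$ be a sufficiently large absolute constant. Both lower bounds assume
\begin{equation}\label{eq:regime}
d\ge3,\qquad 2\le\Delta\le\log N,\qquad \beta\ge C\log N,\qquad
C(\beta+d^2)\le\frac L\epsilon\le\frac{\sqrt N}{C\beta}.
\end{equation}

\begin{theorem}\label{thm:cache}
Assume \eqref{eq:regime}, let $k\ge d$ be an integer and $Q\le\sqrt N/C$, and let $p$ be sufficiently large in terms of the other parameters. Every selective or periodic learner that succeeds under Assumptions~\ref{a:unit}--\ref{a:smooth} has cost
\[
\Omega\Big(\frac{N\Delta\,\nu}{\epsilon\log N}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:floor}
Assume \eqref{eq:regime} and let $p$ be sufficiently large. Every randomized algorithm that accesses the target encoder through calls and succeeds under Assumptions~\ref{a:unit}--\ref{a:smooth} has cost
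\[
\Omega\Big(\frac{N\Delta}{\epsilon}\min\Big\{\frac{\beta L}{\log N},\sqrt{\frac{\beta H}{\log N}}\Big\}\Big).
\]
\end{theorem}

\subsection{A Loss with a Chain of Keys}\label{sec:instance}

In the hard instance, each negative target is encoded by an independent Gaussian linear map followed by a fixed normalization. The positive target pulls the parameters along a direction $v_1$ that is weakly correlated with one row of one of these maps. That target, the first \emph{key}, becomes a hard negative. Lowering its logit moves the parameters along a new direction $w_1$, which unlocks a pull along $v_2$, and so on.

The correlation is too weak for a $k$-bit entry to reveal, so finding each key takes a constant fraction of the corpus. Nonconvexity restores the signal to full strength after every key. The chain can therefore be as long as the loss budget allows.

\medskip\noindent\textbf{Parameters.} Let $C_0$ be a large absolute constant, fixed before $C$. Put $n=N-2$, $m=d-2$, $\Lambda=10\log N$, and
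\[
\alpha^2=10^{-5}\frac dk,\quad \ell_0=\frac{C_0\Lambda}{\beta L},\quad \ell=\frac{\ell_0}{\alpha},\quad
E=40\epsilon\ell,\quad T=\Big\lfloor\frac{\Delta}{28E}\Big\rfloor,\quad R=\ell\sqrt{\frac{60\Delta}{E}} .
\]
Write $\bar\alpha=\sqrt{1-\alpha^2}$. We assume $\alpha^2\ge10^4\Lambda/\beta$, since otherwise Theorem~\ref{thm:cache} will follow from Theorem~\ref{thm:floor}. Then $\ell_0\le\ell\le1/L$, and \eqref{eq:regime} gives
\begin{equation}\label{eq:facts}
N^{-1/2}\le E\le1/\beta,\qquad 100d^2\le T\le\sqrt N/C,\qquad \Delta/56\le TE\le\Delta/28 .
\end{equation}

\noindent\textbf{Random data.} The targets are a positive $y^+$, an anchor, and negatives $y\in[n]$. Each negative has a standard Gaussian matrix $A_y\in\RR^{m\times p}$ with rows $a_{y,j}$. For $i\in[T]$, draw a uniform key $y_i\in[n]$, a uniform $j_i\in[m]$, and a standard Gaussian $\xi_i\in\RR^p$. All these draws are independent. Set
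\[
v_i=\alpha a_{y_i,j_i}+\bar\alpha\xi_i,\qquad w_i=\alpha\xi_i-\bar\alpha a_{y_i,j_i},
\]
and define the linear functions
\[
u_y=\frac{A_y\theta}{\ell_0\sqrt p},\qquad t_i=\frac{\ip{v_i}{\theta}}{\ell\sqrt p},\qquad
z_i=\frac{\bar\alpha\ip{w_i}{\theta}}{\ell_0\sqrt p}.
\]
They satisfy $u_{y_i,j_i}=t_i-z_i$. Put $z_0=1$.

\medskip\noindent\textbf{Logits.} Fix smooth nondecreasing functions $h,r,\chi,\omega$ as follows.
\begin{itemize}
\item The gate $h$ is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, with $h'\le4$.
\item The ramp $r$ takes values in $[0,14]$ and has $r'\le1$. Its derivative is $1$ on $[-10,2]$ and $0$ outside $[-11,3]$.
\item The cap $\chi$ is the identity on $[0,2\Delta]$, is constant on $[3\Delta,\infty)$, and is at most $3\Delta$.
\item The concave function $\omega$ is the identity on $[0,\beta/(16\Lambda)]$ and is at most $\beta/(8\Lambda)$.
\end{itemize}
We take $\chi$ and $\omega$ to be rescalings of fixed functions. Let $\Phi(u)=\omega(\norm u)u/\norm u$, with $\Phi(0)=0$, and
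\[
\psi=\sum_{i=1}^T\big(14-h(z_{i-1})\,r(t_i)\big),\qquad
\phi=\chi\Big(E\psi+\frac{E\norm\theta^2}{20\ell^2}\Big).
\]
The training pairs are $(x_j,y^+)$ for $j\in[m]$. On query $x_j$, the positive has logit $-\phi$, the anchor has logit $0$, and negative $y$ has logit
\[
s_{y,j}=\Lambda\big(\Phi(u_y)_j-1\big).
\]
Unit-norm encoders with these logits are given in \S\ref{app:instance}. The encoder of a negative $y$ depends on the random data only through $A_y$.

\begin{proposition}\label{prop:instance}
For large $p$, the following hold together with probability at least $0.97$, in which case we call the draw \emph{good}. The instance satisfies Assumptions~\ref{a:unit}--\ref{a:smooth} with $H=L^2$, it has $\loss(0)\le\Delta$, and every solution has $\norm\theta\le R$ and $z_T>1/2$.
\end{proposition}

\subsection{The Cost of Finding One Key}\label{sec:key}

An operation \emph{hits} a target if it encodes that target, directly or within a refresh, or returns it from a selective lookup.

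We analyze a modified execution, the \emph{staged run}. It starts in stage $1$. Stage $i$ ends with the first operation in that stage that hits $y_i$. During stage $i$, calls on $y^+$ are answered as if $h(z_{i'})$ were identically zero for all $i'\ge i$. These answers depend only on $v_1,\dots,v_i$ and $w_1,\dots,w_{i-1}$. The staged run is defined for every draw. It stops after at most $Q$ operations or at the end of stage $T$, and we do not enforce the cache limit on it.

\begin{proposition}\label{prop:staged}
For large $p$, outside an event of probability $0.02$, the following holds. If the draw is good and the learner outputs a solution, then the staged run completes all $T$ stages and agrees with the real run until it does.
\end{proposition}

Call a stage \emph{cheap} if it starts with at most $kN$ bits in the cache and is completed with at most $n/8$ encoder calls.

\begin{proposition}\label{prop:cheap}
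For a selective or periodic learner, each stage is cheap with probability at most $1/4$.
\end{proposition}

The difficulty is that a target may have passed through the cache many times, so that far more than $k$ bits about it have been available to the learner. For selective learners we use the fact that deleting a target that was never returned changes no lookup. For periodic learners we remove the effect of all past lookups by playing many independent copies of the stage. In both cases only the key's current entry is left, and the following lemma shows that it is almost independent of $v_i$.

\begin{lemma}\label{lem:gauss}
Let $A\in\RR^{m\times p}$ and $\xi\in\RR^p$ be standard Gaussian and $j\in[m]$ uniform, all independent. Let $v=\alpha a_j+\bar\alpha\xi$. Conditioned on an event of probability $q$ that depends only on $A$, the law of $v$ is within total variation distance $\sqrt{\alpha^2\log(1/q)/(2m)}$ of the standard Gaussian.
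\end{lemma}

\section{APPROXIMATE RE-ENCODING WITH A GUARANTEE}\label{sec:upper}

An old embedding need not say how its target responds to a change of parameters. A sketch of the Jacobian does. Draw a standard Gaussian matrix $W\in\RR^{p\times\kappa}$. At a refresh point $\theta_0$, where target $y$ has Jacobian $J_y$, cache rounded copies of $g_{\theta_0}(y)$ and $J_yW$. Later embeddings are predicted by
\begin{equation}\label{eq:predict}
\tilde g_\theta(y)=g_{\theta_0}(y)+\kappa^{-1}(J_yW)\,W^\top(\theta-\theta_0).
\end{equation}
Rejection sampling then removes the prediction error. Algorithm~\ref{alg:train} gives the full procedure.

\begin{algorithm}[ht]
\caption{\textsc{SketchedCacheTraining}}\label{alg:train}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sketch size $\kappa$, radius $\rho$, batch size $B$, step length $\eta$
\STATE $\theta\gets0$, $\theta_0\gets0$; refresh all targets at $\theta_0$
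\LOOP
\IF{$\norm{\theta-\theta_0}>\rho$}
\STATE $\theta_0\gets\theta$; refresh all targets at $\theta_0$
\ENDIF
\FOR{$b=1,\dots,B$}
\STATE Draw a training pair $(x,y^+)$
\REPEAT
\STATE Look up $y$ with probability proportional to $\exp(\beta\ip{f_\theta(x)}{\tilde g_\theta(y)})$, and encode it
\STATE Accept with probability $\min\{1,\exp(\beta\ip{f_\theta(x)}{g_\theta(y)-\tilde g_\theta(y)}-1)\}$
\UNTIL{$y$ is accepted}
\STATE Encode $y^+$ and set $G_b\gets\nabla s_\theta(x,y)-\nabla s_\theta(x,y^+)$
\ENDFOR
\STATE $G\gets B^{-1}\sum_bG_b$
\IF{$\norm G\le3\epsilon/4$}
\STATE \textbf{return} $\theta$
\ENDIF
\STATE $\theta\gets\theta-\eta G/\norm G$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $d$, $\beta$, $\Delta$ and $\beta L/\epsilon$ lie in $[1,N]$, that $N\ge2$, and that $k\ge Cd\log N$. For every $p$, Algorithm~\ref{alg:train} with suitable inputs succeeds under Assumptions~\ref{a:unit}--\ref{a:smooth}. It can be run as either type of learner, with $Q=O(\Delta(\beta L/\epsilon)^4\log^3N)$ operations and cost at most
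\[
N+O\Big(\frac{N\Delta\,\nu\log N}{\epsilon}\Big)+Q .
\]
\end{theorem}

\begin{corollary}[Square-Root Law]\label{cor:law}
Assume \eqref{eq:regime}, $\beta L/\epsilon\le N^{1/9}$ and $k\ge Cd\log N$, and let $N$ and then $p$ be sufficiently large. Among learners of either type with $Q\le\sqrt N/C$, the optimal cost is $N\Delta\nu/\epsilon$, up to a factor $O(\log N)$ in each direction.
\end{corollary}

\begin{remark}[Embedding Caches]
Suppose each entry is the size of one embedding, so that $k=O(d\log N)$. Theorem~\ref{thm:cache} gives $\Omega(N\Delta\beta L/(\epsilon\log^{3/2}N))$. Algorithm~\ref{alg:train} with no sketch, which uses the stale embeddings as they are, costs $O(N\Delta\beta L/\epsilon)$. In the setting of Corollary~\ref{cor:law}, regression, corrector networks and prioritized refreshes can therefore save at most $O(\log^{3/2}N)$ in the worst case. A stronger guarantee for them needs further assumptions.
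\end{remark}

\begin{remark}[Useful Cache Size]
The two terms of \eqref{eq:nu} meet at $k=d\beta L^2/H$. For $H=L^2$, in the same setting, about $\beta$ embeddings' worth of memory per target lowers the cost by about $\sqrt\beta$. By Theorem~\ref{thm:floor}, no algorithm improves on that by more than logarithmic factors.
\end{remark}

\section{RELATED WORK}

\textbf{Negative Mining with Stale Embeddings.} \citet{xiong2021} rebuild an index from checkpoints, \citet{reddi2019} mine within random subsets, and \citet{lindgren2021} prove convergence with a rolling cache. \citet{monath2023} combine a dynamic tree with Nystr\"om regression. \citet{monath2024} bound the generalization error of a corrector in terms of the drift. These works give methods and sufficient conditions. Our lower bounds concern what any method in the model must pay.

\medskip\noindent\textbf{Oracle Complexity of Softmax and Maxima.} The closest theory concerns convex problems without a memory limit. \citet{carmon2021} show that the $N$-dependent cost of minimizing a maximum of $N$ convex Lipschitz functions is $\widetilde\Theta(N\epsilon^{-2/3})$. \citet{asi2021} obtain exact softmax samples by rejection from stale logits. \citet{carmon2024} enlarge the usable radius by linearization and sketching, and observe that rejection sampling keeps the iterates independent of the sketch. Theorem~\ref{thm:upper} uses these ideas directly. \citet{karmarkar2026} study matrix games when the cost is the number of matrix--vector products.

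\medskip\noindent\textbf{Chain Constructions.} Gated chains in a hidden subspace come from the stationarity lower bounds of \citet{carmon2020}. Hiding each link in a random one of $N$ functions is due to \citet{carmon2021}. Theorem~\ref{thm:floor} combines the two. That approach relies on functions that are flat until they are reached, so it cannot go above the curvature term. In Theorem~\ref{thm:cache} every negative reveals its whole encoder in a single call at the origin, and the hardness comes from having to forget it.

\medskip\noindent\textbf{Memory Lower Bounds.} \citet{marsden2022} and \citet{menart2026} trade memory against queries for a single convex function, with memory measured against the dimension. \citet{indyk2018} bound the size of static sketches for nearest neighbor search. The contraction behind Lemma~\ref{lem:gauss} also governs the communication needed to estimate a weak correlation \citep{hadar2019}. Removing advice by playing many independent instances is a known technique \citep{impagliazzo2010,chung2020}.

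\section{CONCLUSION}

For smooth nonconvex dual encoders and the two types of cached learner studied here, the worst-case cost of training on a very large corpus is governed by the single rate $\nu$. Memory beyond one embedding per target buys its square root in encoder calls, until curvature stops the gain. The simplest schedule, which refreshes everything after a fixed distance, is optimal up to logarithmic factors once the cache holds Jacobian sketches.

\newpage
\appendix
\begin{center}\Large\bfseries Supplemental Material\end{center}

\section{HOW OFTEN TARGETS MUST BE RE-ENCODED}

\subsection{Proofs for \S\ref{sec:instance}: A Loss with a Chain of Keys}\label{app:instance}

\textbf{The encoders.} Recall that $d=m+2$. Query $x_j$ has the constant embedding with $1/\sqrt2$ in coordinates $j$ and $m+1$. The first $m+1$ coordinates of the target embeddings are
\[
\frac{\sqrt2\,\Lambda}{\beta}\big(\Phi(u_y),-1\big)\ \text{for negative }y,\qquad
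0\ \text{for the anchor},\qquad
\Big(0,-\frac{\sqrt2\,\phi}{\beta}\Big)\ \text{for }y^+ .
\]
These vectors have norm at most $1/2$. The last coordinate is the positive number that makes the norm one. This gives the stated logits.

Let $U$ be the matrix whose columns are the $v_i$, the $w_i$, and all rows $a_{y,j}$ other than the \emph{key rows} $a_{y_i,j_i}$, each divided by $\sqrt p$. Given distinct keys, its columns are independent Gaussians, and the key rows are recovered as $\alpha v_i-\bar\alpha w_i$. We first treat the instance built from a matrix $U$ with orthonormal columns.

\begin{lemma}\label{lem:land}
Suppose that the keys are distinct, that no value occurs more than $2T/m$ times among the $j_i$, and that $U$ has orthonormal columns. If $\loss(\theta)<2\Delta$ and $\norm{\nabla\loss(\theta)}\le2\epsilon$, then $z_T>1$.
\end{lemma}

\begin{proof}
The anchor gives $\loss\ge\phi$, so $\chi$ acts as the identity near $\theta$. Since $\phi\ge0$, the number $\sigma=m^{-1}\sum_j(1-P_\theta(y^+|x_j))$ lies in $[1/2,1]$. Put $\pi_{y,j}=P_\theta(y|x_j)/(m\sigma)$. Then $P_\theta(y|x_j)\le m\pi_{y,j}\le2e^{s_{y,j}}$, and
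\[
D:=\frac{\nabla\loss}{\sigma}=E\nabla\psi+\frac{E\theta}{10\ell^2}+\sum_{y,j}\pi_{y,j}\nabla s_{y,j},
\qquad \norm D\le4\epsilon=\frac{E}{10\ell}.
\]

\emph{Step 1: every negative is in the linear range of $\Phi$.} Fix $y$, and let $\delta$ be the projection of $\theta$ onto the row span of $A_y$. Then $\norm\delta=\ell_0\norm{u_y}$, so $\ip D\delta\le E\norm{u_y}$. Moving along $\delta$ rescales $u_y$ and fixes $u_{y'}$ for $y'\ne y$. We bound the three parts of $\ip D\delta$ from below.

The quadratic part equals $E\alpha^2\norm{u_y}^2/10$. At most one pair $(t_i,z_i)$ moves, each coordinate at rate at most $\norm{u_y}$. Since $|\partial\psi/\partial t_i|\le1$ and $|\partial\psi/\partial z_i|\le56$, the $\psi$ part is at least $-57E\norm{u_y}$.

By concavity of $\omega$, we have $\ip{\nabla s_{y,j}}\delta=c\Lambda\Phi(u_y)_j$ for some $c\in[0,1]$. If $b=\Lambda\Phi(u_y)_j$ is negative, then $\pi_{y,j}|b|\le2e^{-\Lambda}|b|e^{-|b|}/m\le e^{-\Lambda}/m$. So the last part is at least $-e^{-\Lambda}\ge-E$.

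Together these give $\alpha^2\norm{u_y}^2/10\le58\norm{u_y}+1$. Hence $\norm{u_y}\le590/\alpha^2<\beta/(16\Lambda)$, and $s_{y,j}=\Lambda(u_{y,j}-1)$ near $\theta$.

\emph{Step 2: the keys exert small forces.} Put $\mu_i=\Lambda\pi_{y_i,j_i}/E\ge0$. A unit change of $t_i$ or $z_i$ moves $\theta$ by $\ell$ or by $\ell\alpha/\bar\alpha\le\ell$, respectively. With the convention $r(t_{T+1})=0$, the bound on $D$ gives
\begin{align}
\big|-h(z_{i-1})r'(t_i)+t_i/10+\mu_i\big|&\le0.1,\label{eq:t}\\
\big|-h'(z_i)r(t_{i+1})+(\alpha/\bar\alpha)^2z_i/10-\mu_i\big|&\le0.1.\label{eq:z}
\end{align}
Inequality \eqref{eq:t} forces $t_i\le3$. Call row $(y,j)$ \emph{raised} if $u_{y,j}>1/2$. If the $i$th key row is raised, then $z_i<t_i\le3$, and \eqref{eq:z} gives $\mu_i\le0.4$. Otherwise $\mu_i\le2\Lambda N^{-5}/E\le0.4$ by \eqref{eq:facts}.

\emph{Step 3: no negative reaches the anchor.} Fix a query. Rows that are not raised have total probability at most $N^{-4}$. There are at most $2T/m$ raised key rows, each of probability at most $0.4mE/\Lambda$. Their total is at most $TE/\Lambda<0.01$.

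For a raised row that is not a key row, the component of $D$ along that row is
\[
\frac{E\ell_0u_{y,j}}{10\ell^2}+\frac{\Lambda\pi_{y,j}}{\ell_0}.
\]
Both terms are positive, so its square is at least four times their product, and hence at least $E\Lambda\pi_{y,j}/(5\ell^2)$. Summing over these orthogonal rows gives $\sum\pi_{y,j}\le E/(20\Lambda)$. Their total probability is at most $mE/(20\Lambda)<0.01$.

The negatives thus have total probability below $0.1$. The anchor is at least as likely as $y^+$, so its probability exceeds $0.45$. Therefore $u_{y,j}<1$ for every row. In particular, $z_i>t_i-1$ for all $i$.

\emph{Step 4: every gate is open.} Suppose $z_{i-1}\ge1$, as holds for $i=1$. The expression inside \eqref{eq:t} is at most $-1+0.2+0.4$ if $-10\le t_i\le2$, and at most $-1+0.4$ if $t_i<-10$. Both cases contradict \eqref{eq:t}. So $t_i>2$, and Step 3 gives $z_i>1$. Induction completes the proof.
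\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
Two keys coincide with probability at most $T^2/n\le0.01$. By Chebyshev's inequality, some value occurs more than $2T/m$ times among the $j_i$ with probability at most $m^2/T\le0.01$. Given distinct keys, $U^\top U\to I$ in probability as $p\to\infty$. So with probability $0.99$, the matrix $U$ is within $o(1)$, in operator norm, of a matrix $\bar U$ with orthonormal columns. Assume that none of these three events fails.

The map that appends the last coordinate has bounded first and second derivatives on the ball of radius $1/2$. The first two derivatives of $\Phi$ are $O(1)$ and $O(\Lambda/\beta)$, uniformly in $m$. So the first two derivatives of a negative's embedding are $O(\Lambda/(\beta\ell_0))=O(L/C_0)$ and $O(L^2/C_0^2)$.

The function $\phi$ is constant outside the ball of radius $R$. The terms of $\psi$ involve disjoint pairs of coordinates. It follows that $\norm{\nabla\phi}=O(\sqrt{E\Delta}/\ell_0)$ and, using $|\chi''|=O(1/\Delta)$, that $\norm{\nabla^2\phi}=O(E/\ell_0^2)$. Since $E\le1/\beta$ and $\Delta\le\beta$, the first two derivatives of the embedding of $y^+$ are also $O(L/C_0)$ and $O(L^2/C_0^2)$. The assumptions hold for large $C_0$.

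At the origin, $\loss(0)\le\phi(0)+1\le14TE+1\le\Delta$. A solution has $\phi\le\Delta$, so it lies in the ball of radius $R$.

Finally, $\loss$ is a smooth function of $(U^\top\theta,\norm\theta^2)$. That function is one of finitely many, none of which depends on $p$. Replacing $U$ by $\bar U$ therefore changes $\loss$, $\nabla\loss$ and $z_T$ by $o(1)$, uniformly on the ball. Lemma~\ref{lem:land}, applied to $\bar U$, shows that every solution has $z_T>1-o(1)$.
\end{proof}

\subsection{Proofs for \S\ref{sec:key}: The Cost of Finding One Key}

We fix the learner's random seed throughout. A negative is \emph{exposed} once it has been named in an Encode operation, has been returned by a selective lookup, or is the key of a completed stage. At most $Q+T$ targets are ever exposed. The staged run before stage $i$ is independent of $y_i$, so
\begin{equation}\label{eq:exposed}
\Pr[y_i\text{ is exposed before stage }i]\le(Q+T)/n .
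\end{equation}
If stage $i$ is never reached, ``before stage $i$'' refers to the entire staged run.

\begin{proof}[Proof of Proposition~\ref{prop:staged}]
By \eqref{eq:exposed}, no key is exposed before its own stage, except with probability $T(Q+T)/n\le0.01$.

Fix distinct keys and the $j_i$. The \emph{trace} of a run lists its operation types, the targets named in Encode operations, the lookup results, and the times at which stages end. We need only consider traces whose returned entries have at most $kN$ bits. Their number is finite and does not depend on $p$.

Fix a trace prefix that ends in stage $i$ and has no Encode operation on $y_i,\dots,y_T$. Replay the learner along this prefix. Consider the point $\theta$ at which the next operation calls $y^+$, or the learner's output if it stops. This point is a function of $v_1,\dots,v_i$, of $w_1,\dots,w_{i-1}$, and of the matrices of the targets named in Encode operations. These variables are independent of $w_i,\dots,w_T$. Given them, if $\norm\theta\le R$, each $z_{i'}$ with $i'\ge i$ is a centered Gaussian with variance at most $R^2/(p\ell_0^2)$.

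Take a union bound over prefixes and indices. For large $p$, with probability $0.99$, every such point has either $\norm\theta>R$ or $z_{i'}<1/2$ for all $i'\ge i$. In both cases the staged and real encoders of $y^+$ agree near $\theta$, and on a good draw $\theta$ is not a solution. Induction over the operations proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write $\mathrm{KL}(X)$ for the relative entropy of the law of $X$ with respect to the standard Gaussian. For any random vector $X$ independent of $\xi$,
\[
\mathrm{KL}(\alpha X+\bar\alpha\xi)\le\alpha^2\,\mathrm{KL}(X).
\]
This is the entropy decay of the Ornstein--Uhlenbeck semigroup \citep[Theorem~5.2.1 and Proposition~5.5.1]{bakry2014}.

Conditioned on the event, $\mathrm{KL}(A)=\log(1/q)$. The reference measure is a product over rows, so $\sum_j\mathrm{KL}(a_j)\le\log(1/q)$. By convexity, $\mathrm{KL}(v)\le\alpha^2\log(1/q)/m$. Pinsker's inequality finishes the proof.
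\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cheap} for selective learners]
Fix $i$. For a negative $y$ that is not an earlier key, and a vector $v$, define the \emph{run without $y$}. It is the staged run with $y$ removed from the cache and with $v_i=v$, in which stage $i$ never ends. It halts if an Encode operation names $y$. Let $\mathcal R$ consist of the matrices other than $A_y$ and the triples $(y_{i'},j_{i'},\xi_{i'})$ for $i'<i$. The run without $y$ is determined by $(\mathcal R,v)$, and its part before stage $i$ is determined by $\mathcal R$.

Apply to target $y$ the refresh rules that this run announces before stage $i$. Let $e$ be the resulting entry, replaced by a symbol $\bot$ if it has more than $32k$ bits. Given $\mathcal R$, this is a function of $A_y$ with at most $2^{32k+1}$ values.

Let $\mathcal E_y$ be the event that the run without $y$ reaches stage $i$ with at most $kN$ cached bits, and that one of the following holds:
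\begin{itemize}
\item $e=\bot$;
\item target $y$, starting the stage with entry $e$ and following the announced rules and scores, would be hit by an operation at whose end the other targets have been encoded at most $n/8$ times in the stage.
\end{itemize}
If $y$ is an earlier key, let $\mathcal E_y$ be empty. Before $y$ is hit, its entry evolves without encoder calls. So $\mathcal E_y$ is determined by $(\mathcal R,e,v)$.

Removing a target that does not win a lookup leaves the result unchanged, and a refresh shows the controller nothing. Thus, if $y$ is not exposed before stage $i$, the runs with and without $y$ make the same announcements up to and including the first operation of stage $i$ that hits $y$. Consequently a cheap stage $i$ implies that $y_i$ was exposed earlier or that $\mathcal E_{y_i}$ holds with $v=v_i$.

Now replace $v_i$ by a standard Gaussian $v'$ independent of everything else. Given $y_i$ and $\mathcal R$, apply Lemma~\ref{lem:gauss} to each value of $e$ and use Jensen's inequality. Since $m\ge d/3$, the probability of $\mathcal E_{y_i}$ changes by at most
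\[
\sqrt{33k\alpha^2/(2m)}\le1/32 .
\]

To bound the new probability, consider the run with all targets present and $v_i=v'$, in which stage $i$ never ends. This run is independent of $y_i$. By the same comparison as above, if $\mathcal E_y$ holds with $v=v'$, then in this run $y$ belongs to one of three sets:
\begin{itemize}
\item the at most $Q+T$ targets exposed before stage $i$;
\item the targets that start stage $i$ with more than $32k$ bits while all others hold at most $kN$ bits in total, of which there are at most $N/32+1$;
\item the targets hit in stage $i$ by operations at whose end the stage has used at most $n/8+1$ calls, of which there are at most $n/8+1+Q$.
\end{itemize}
Since $y_i$ is uniform, we conclude using \eqref{eq:exposed} that
\[
\Pr[\text{stage $i$ is cheap}]\le\frac1{32}+\frac18+\frac{N/32+3Q+2T+2}{n}\le\frac14 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cheap} for periodic learners]
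A cheap stage contains no full refresh, so it ends with an Encode operation on its key. Fix $i$ and the triples $(y_{i'},j_{i'},\xi_{i'})$ for $i'<i$. Let $\zeta$ be the probability that stage $i$ is cheap, conditioned on all the matrices.

A \emph{trial} restarts the learner from its state at the beginning of stage $i$, with a fresh triple $(y_i,j_i,\xi_i)$. It \emph{wins} if its key is encoded before any full refresh. Put $M=Q+1$. Let $\mathcal W$ be the event that stage $i$ is reached with at most $kN$ cached bits and that $M$ independent trials all win. By Jensen's inequality,
\[
(\mathbb E\zeta)^M\le\mathbb E\zeta^M\le\Pr[\mathcal W].
\]

For $\tau\in\{0,1\}^Q$, define a \emph{forced run} in which the lookups before stage $i$ are answered by successive bits of $\tau$. Lookups within trials are answered truthfully. Let $\mathcal W_\tau$ be the event $\mathcal W$ for this run. The true answers are given by some $\tau$, so $\Pr[\mathcal W]\le\sum_\tau\Pr[\mathcal W_\tau]$.

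Fix $\tau$. Before stage $i$, the announcements of the forced run depend only on the matrices of the earlier keys and of the directly encoded targets. Call these at most $Q+T$ targets \emph{seen}, and condition on their matrices. The unseen matrices remain independent standard Gaussians, and each unseen entry is a fixed function of its own matrix.

For unseen $y$, let $q_y$ be the probability of the value that its entry takes at the start of stage $i$. There are at most $2^{3kN}$ lists of entries with total length at most $kN$. So the probability that the cache has at most $kN$ bits and yet
\[
\sum_{y\text{ unseen}}\log(1/q_y)>4kN
\]
is at most $2^{3kN}e^{-4kN}\le e^{-N}$. Condition on any list of entries for which this sum is at most $4kN$. The unseen matrices are now independent Gaussians, each conditioned on its own entry.

Run the trials in order. After each one, condition on its triple and on the matrices of its key and of the targets it encoded, and call those targets seen. The remaining matrices keep their product law. At most $Q+T+M^2$ targets are ever seen.

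Consider the next trial and an unseen $y$. Suppose the trial is run with a given vector $v$ and is not stopped at its key. Whether it encodes $y$ before a full refresh depends on $v$, the entries and the other matrices, but not on $A_y$. If $v$ is an independent standard Gaussian, the probabilities of these events sum over $y$ to at most $Q$. If instead $y$ is the key, then $v$ is still independent of the other matrices, and Lemma~\ref{lem:gauss} bounds the change in its law. So the trial wins with conditional probability at most
\[
\frac{Q+T+M^2}{n}+\frac Qn+\frac1n\sum_{y\text{ unseen}}\sqrt{\frac{\alpha^2\log(1/q_y)}{2m}}
\le\frac1{16}+\sqrt{\frac{2\alpha^2kN}{mn}}\le\frac18 .
\]
Hence $\Pr[\mathcal W_\tau]\le8^{-M}+e^{-N}$. Summing over $\tau$ gives $(\mathbb E\zeta)^M\le2^Q(8^{-M}+e^{-N})\le4^{-M}$, so $\mathbb E\zeta\le1/4$.
\end{proof}

\subsection{Proofs for \S\ref{sec:statements}: The Lower Bounds}

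\begin{proof}[Proof of Theorem~\ref{thm:cache}, given Theorem~\ref{thm:floor}]
First let $\alpha^2\ge10^4\Lambda/\beta$, and suppose that a successful learner has cost at most $nT/16$. With probability at least $0.97\cdot2/3>0.64$, the draw is good and the learner outputs a solution. By Proposition~\ref{prop:staged}, with probability above $0.62$ the staged run completes all stages within the limits on cost and cache size. In that event at least $T/2$ stages are cheap. By Proposition~\ref{prop:cheap} and Markov's inequality, this has probability at most $1/2$, a contradiction. The cost therefore exceeds
\[
\frac{nT}{16}=\Omega\Big(\frac{N\Delta}{\epsilon\ell}\Big)=\Omega\Big(\frac{N\Delta\,\beta L\sqrt{d/k}}{\epsilon\log N}\Big).
\]
Theorem~\ref{thm:floor} supplies the other term of $\nu$, because $\sqrt{\beta H}\le\beta L$.

If $\alpha^2<10^4\Lambda/\beta$, then $d/k=O(\Lambda/\beta)$, and $H\ge L^2$ gives $\nu=O(\sqrt{\beta H\Lambda})$. Also $\nu\le2\beta L$. In this case Theorem~\ref{thm:floor} gives the whole bound.
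\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
We modify the instance. Take $m=1$, pad the embeddings with zeros, and set
\[
\alpha=1/\sqrt2,\qquad \ell_0=C_0\max\big\{\Lambda/(\beta L),\sqrt{\Lambda/(\beta H)}\big\}.
\]
Define $\ell,E,T,R$ and $\phi$ as before. Then $\ell\le1/L$, and \eqref{eq:facts} still holds.

Let $\Gamma$ be a fixed smooth nondecreasing function that is $0$ on $(-\infty,1/4]$, the identity on $[1/2,2]$, and constant on $[3,\infty)$. Let $\gamma$ be a fixed smooth function with values in $[0,1]$ that is $1$ on $[0,2/3]$ and $0$ on $[1,\infty)$. Give key $y_i$ the logit
\[
\Lambda\big(\gamma(\norm\theta^2/R^2)\,\Gamma(t_i-z_i)-1\big),
\]
and give every other negative the constant logit $-\Lambda$. The first two derivatives of the corresponding embeddings are $O(\Lambda/(\beta\ell_0))$ and $O(\Lambda/(\beta\ell_0^2))$. So the assumptions hold for large $C_0$.

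Lemma~\ref{lem:land} also holds for this instance. If $\loss(\theta)<2\Delta$, then $\gamma=1$ near $\theta$, and every logit is below $2\Delta\le\Lambda/5$. Hence $t_i-z_i<2$, and every raised key is in the linear range of $\Gamma$. This replaces Step 1. In Step 2, $\mu_i$ acquires the factor $\Gamma'(t_i-z_i)$, which is $1$ for raised keys and is nonnegative and bounded for the others. The rest of the proof is unchanged, with no raised rows other than keys. Proposition~\ref{prop:instance} follows as before, now for the given $H$.

Suppose that an algorithm makes at most $nT/16$ calls. Define the staged run with one call per operation. During stage $i$, in addition, answer calls on $y_{i+1},\dots,y_T$ with the constant embedding of an ordinary negative. The call that hits $y_i$ is answered truthfully and ends the stage.

Given the seed and distinct keys, each point called or output in stage $i$ is a function of $v_1,\dots,v_i$ and $w_1,\dots,w_{i-1}$. There are finitely many such points. So for large $p$, with probability $0.99$, all of them with norm at most $R$ satisfy $|z_{i'}|<1/8$ for $i'\ge i$ and $|t_{i'}|<1/8$ for $i'>i$. The staged and real runs then agree, and on a good draw the algorithm must complete all stages to output a solution.

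Until it hits $y_i$ in stage $i$, the staged run follows a sequence of calls that does not depend on $y_i$. So the stage ends within $n/8$ calls with probability at most $1/8$. Markov's inequality again contradicts success. The cost therefore exceeds $nT/16=\Omega(N\Delta/(\epsilon\ell_0))$, which is the stated bound.
\end{proof}

\section{APPROXIMATE RE-ENCODING WITH A GUARANTEE}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first analyze an ideal run in which every negative is an exact softmax sample. Its iterates and refresh points do not depend on $W$.

\emph{Descent.} The logits satisfy $\norm{\nabla s}\le2\beta L$ and $\norm{\nabla^2s}\le2\beta(H+L^2)\le4\beta^2L^2$. Hence $\norm{\nabla^2\loss}\le12\beta^2L^2$. Each $G_b$ is unbiased for $\nabla\loss$ and has norm at most $4\beta L$. An average of $B$ independent centered vectors of norm at most $b$ has norm above $t$ with probability at most $2e^{-Bt^2/(2b^2)}$ \citep{pinelis1994}. So $B=O((\beta L/\epsilon)^2\log N)$ gives $\norm{G-\nabla\loss}\le\epsilon/4$ in all of the first $100N^3$ iterations, with probability $0.99$.

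Take $\eta=\epsilon/(24\beta^2L^2)$. Every step then lowers the loss by at least
\[
\eta(\norm G-\epsilon/4)-6\beta^2L^2\eta^2\ge\eta\epsilon/4 .
\]
Since $\loss\ge0$, the run returns a solution after at most $96\Delta(\beta L/\epsilon)^2$ steps. Its path has length at most $4\Delta/\epsilon$, so it makes at most $1+4\Delta/(\epsilon\rho)$ refreshes.

\emph{Prediction error.} Let $\lambda$ be a large constant multiple of $\log N$, and store each cached number with $O(\lambda)$ bits. Let $\kappa$ be the largest sketch size that fits in $k$ bits, capped at $\lceil\beta\lambda\rceil$.

Suppose first that $\kappa\ge\lambda$. Fix an iterate, a query and a target of the ideal run. Put $\delta=\theta-\theta_0$ and $a=J_y^\top f_\theta(x)$, so that $\norm\delta\le\rho$ and $\norm a\le L$. Before rounding, the error in the logit predicted by \eqref{eq:predict} is at most
\[
\beta H\rho^2/2+\beta\big|\kappa^{-1}\ip{W^\top a}{W^\top\delta}-\ip a\delta\big| .
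\]
The last term is the deviation of an average of $\kappa$ independent products of two Gaussians. By Bernstein's inequality, it is $O(\beta L\rho\sqrt{\lambda/\kappa})$ except with probability $2e^{-\lambda}$. Gaussian tail bounds likewise give $\norm{W^\top\delta}=O(\sqrt\kappa\rho)$ and bound the entries of $J_yW$ by $O(L\sqrt\lambda)$. A union bound makes all these estimates hold throughout the ideal run with probability $0.99$. Choose
\[
\rho=c\min\Big\{\frac{\sqrt{\kappa/\lambda}}{\beta L},\frac1{\sqrt{\beta H}}\Big\}
\]
for a small constant $c$. Then $L\rho\le1$, and rounding to $O(\lambda)$ bits changes the predicted logits by at most $1/2$. Every predicted logit is thus within $1$ of the truth. Either $\kappa=\Omega(k/(d\lambda))$ or $\kappa\ge\beta\lambda$, and in both cases $1/\rho=O(\nu\log N)$.

If $\kappa<\lambda$, then $k=O(d\log^2N)$. Drop the sketch and take $\rho=1/(2\beta L)$. The predicted logits are within $1$ by Assumption~\ref{a:lip}, and again $1/\rho=O(\nu\log N)$.

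\emph{The actual run.} When all predicted logits are within $1$, each proposal is accepted with probability at least $e^{-2}$, and the accepted target has law exactly $P_\theta(\cdot|x)$. For each fixed $W$, the actual and ideal runs can therefore be coupled to agree until the first prediction error above $1$. The estimates above transfer to the actual run. With probability $0.99$, every sample needs $O(\log N)$ proposals. We abort if any of these budgets is exceeded, and the success probability remains above $2/3$.

A proposal is one selective lookup with Gumbel noise added to the predicted logits. A periodic learner reads the same target's identity with $\lceil\log_2N\rceil$ lookups. This gives the stated $Q$, and the cost is at most $N(1+4\Delta/(\epsilon\rho))+Q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Theorem~\ref{thm:upper} applies with $Q=O(N^{4/9}\log^4N)\le\sqrt N/C$. Since $\nu\ge L\ge\epsilon$, the terms $N$ and $Q$ in its cost are dominated by the middle term. Theorem~\ref{thm:cache} gives the lower bound.
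\end{proof}

\section{LIMITATIONS}

The results are worst-case and asymptotic, and we report no experiments. The hard instances have very many parameters. Corollary~\ref{cor:law} needs a corpus much larger, relative to $\beta L/\epsilon$ and to the number of operations, than those used in current systems. The results do not contradict the empirical success of regression and correctors, and they do not explain it.

Theorem~\ref{thm:cache} does not cover entries that jointly encode several targets, or learners that combine partial refreshes with unrestricted lookups. For these we prove only Theorem~\ref{thm:floor}. They resemble algorithms for function inversion with advice, where stronger lower bounds face known barriers \citep{corrigan2019}.

Finally, we count a Jacobian as one call and do not charge for lookups. This strengthens the lower bounds, but it favors Algorithm~\ref{alg:train}. Computing one sketch takes $\kappa$ forward-mode or $d$ reverse-mode passes, so the saving in calls need not be a saving in arithmetic.

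\end{document}
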